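\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\calD}{\mathcal{D}}

\begin{document}

\title{A short proof of the undecidability of the existence of polyhedral invariants in guarded affine transition systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Static analyzers try to prove that a ``bad'' control state is unreachable by finding an inductive invariant made of convex polyhedra.
Monniaux showed that the existence of such an invariant is undecidable for systems with affine assignments and polynomial guards, even with a single control state besides the bad one.
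His proof builds an invariant from a terminating run, shows that no polyhedron is suitable for an infinite run, and then merges the control states by a second reduction.

We prove the same theorem without the last two steps.
Our systems have four rational or integer variables and one quadratic constraint, and the proof applies to every class of invariants that contains the bounded convex polyhedra.
Infinite runs can likewise be ignored in the proof of Monniaux's recent extension to linear guards, with seven variables.
\end{abstract}

\section{Introduction}

An \emph{inductive invariant} of a program is a set of states that holds the initial state and that no transition leaves.
If it contains no state at some bad control location, it certifies that this location is never reached.
\emph{Abstract interpretation} \cite{CC77} looks for such certificates in a fixed class of sets, for instance the \emph{convex polyhedra} \cite{CH78}.
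The usual methods for polyhedra may miss a certificate that exists.

Monniaux \cite{M19} proved that this is unavoidable for programs with affine assignments and polynomial guards.
He runs a register machine alongside a two-variable clock that moves on a parabola, and argues in three steps.
\begin{enumerate}
\item[i)] If the machine halts, the convex hulls of the reachable states are inductive, because a quadratic guard blocks all the points that the hulls add.
\item[ii)] If it does not halt, no polyhedral invariant is suitable.
A second quadratic guard makes the points below the parabola bad, and some polyhedron would then need infinitely many vertices.
\item[iii)] The control states are merged by a further reduction, which encodes them as the vertices of a simplex and translates invariants in both directions.
\end{enumerate}
He later replaced the quadratic guards by a linear loop that rewinds a copy of the clock \cite{M26}.
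That proof has a more elaborate step~i) and a recession cone argument for step~ii).
Undecidability is also known for non-convex invariants: quantifier-free linear integer arithmetic \cite{S18}, and semilinear sets for unguarded affine programs \cite{F25}.

Our proof keeps the idea of step~i) and needs neither of the other steps.
We let the machine halt by either accepting or rejecting, and declare rejection bad.
A rejecting machine then gives an unsafe system, which has no certificate of any shape.
Machines that run forever need not be considered at all, since the usual diagonal argument already defeats every terminating algorithm that tells acceptance from rejection.
This removes step~ii).
We also drop the clock and place the configuration itself, instruction label included, on a paraboloid.
This takes one auxiliary variable and removes step~iii).

Both devices are classical.
The first is \emph{recursive inseparability} \cite{K52}.
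Blass and Gurevich \cite{BG01} used it to exhibit correct loops with no computable invariant, and Czerwi\'nski and Lasota \cite{CL19} obtain the undecidability of a separability problem from accepting and rejecting machines alone.
The second is the lifting map of computational geometry \cite{ES86}.

Section~\ref{sec:main} contains the whole proof.
It relies only on Minsky's simulation of Turing machines by two counters and on the fact that the convex hull of a finite set is a polyhedron.
Section~\ref{sec:linear} is a complement, which carries the simplification over to the theorem of \cite{M26}.

\section{Undecidability with one quadratic constraint}
\label{sec:main}

Let $\KK$ be $\QQ$ or $\ZZ$.
A \emph{system} over $\KK^n$ has finitely many control states, one of which is \emph{bad}, an initial control state, an initial vector, and finitely many transitions.
Each transition goes from a control state to a control state and carries a guard and an affine assignment.
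The system is \emph{deterministic} if the guards leaving each control state are pairwise disjoint.

\begin{definition}[Separating invariant]
Let $\calD$ be a class of subsets of $\KK^n$.
A \emph{separating invariant in $\calD$} assigns a set $I(c)\in\calD$ to each control state $c$, so that
\begin{itemize}
\item the set at the initial control state contains the initial vector;
\item each transition from $c$ to $c'$ maps the points of $I(c)$ that satisfy its guard into $I(c')$;
\item the set at the bad state is empty.
\end{itemize}
\end{definition}

A \emph{polyhedron} in $\QQ^n$ is the solution set of finitely many non-strict linear inequalities with rational coefficients.
The bounded ones, or \emph{polytopes}, are exactly the convex hulls of finite sets, the empty set included \cite[Ch.~7]{Sch86}.
A polyhedron (resp.\ polytope) in $\ZZ^n$ is the set of integer points of one in $\QQ^n$.

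\begin{definition}[Two-counter machine]
A \emph{machine} has counters $a,b$ and labels $0,\dots,s$, with $s\ge2$.
At label $0$ it stops and \emph{rejects}; at label $1$ it stops and \emph{accepts}.
Every other label holds an instruction on one of the counters: either ``increment it and go to $j$'', or ``if it is zero go to $j$, otherwise decrement it and go to $j'$''.
A \emph{configuration} is a vector $x=(q,a,b)\in\NN^3$, where $q$ is the current label.
The run starts from $x_0=(2,0,0)$.
\end{definition}

Each branch of an instruction is a \emph{rule} $(G,v)$, meaning ``if $G(x)$ then $x:=x+v$'', where $v\in\ZZ^3$ and $G$ is a conjunction of linear constraints.
For instance, the branch at label $i$ that decrements $a$ has the guard $q=i\land a\ge1$ and the vector $(j'-i,-1,0)$.
The guards of the rules are pairwise disjoint in $\QQ^3$.

\begin{lemma}[Recursive inseparability]
\label{lem:insep}
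No algorithm terminates on all machines, answers ``yes'' on those that accept, and answers ``no'' on those that reject.
\end{lemma}

\begin{proof}
By Minsky's simulation \cite[Ch.~14]{Min67}, from a Turing machine $e$ one can compute a two-counter machine $M_e$ that accepts (resp.\ rejects) exactly when $e$ accepts (resp.\ rejects) its own code.
Given an algorithm as in the statement, let $d$ be a Turing machine that, on input $e$, rejects if the answer on $M_e$ is ``yes'' and accepts otherwise.
Then the answer on $M_d$ is wrong.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\calD$ be the class of convex polyhedra in $\KK^4$, or any other class of subsets of $\KK^4$ that contains the polytopes.
The existence of a separating invariant in $\calD$ is undecidable for deterministic systems with affine assignments and polynomial guards.
This holds with one control state besides the bad one, and with one fixed quadratic equation as the only nonlinear constraint.
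\end{theorem}

\begin{proof}
Write $|x|^2=x\cdot x$, and call $\hat x=(x,|x|^2)$ the \emph{lift} of $x$.
For a fixed $v$, the affine map
\[
L_v(x,z)=(x+v,\; z+2\,v\cdot x+|v|^2)
\]
sends the lift of $x$ to the lift of $x+v$.
Given a machine, we build a system with variables $(x,z)=(q,a,b,z)$, initial vector $\hat x_0$, and a single non-bad control state, which has
\begin{itemize}
\item for each rule $(G,v)$, a loop with guard $G(x)\land z=|x|^2$ and assignment $(x,z):=L_v(x,z)$;
\item a transition to the bad state, with guard $q=0$.
\end{itemize}
This system is deterministic, and its run follows the lifts $\hat x_0,\hat x_1,\dots$ of the successive configurations of the machine.

\paragraph{If the machine rejects, there is no separating invariant}
Indeed, the run of the system reaches $q=0$, and then the bad state.

\paragraph{If the machine accepts, a polytope is a separating invariant}
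Let $x_0,\dots,x_N$ be its run, and let $P$ be the convex hull of $\hat x_0,\dots,\hat x_N$.
These points all satisfy $q\ge1$, so no point of $P$ enables the bad transition.
Every convex combination $(x,z)=\sum_k\lambda_k\hat x_k$ satisfies the variance identity
\begin{equation}
\label{eq:var}
z-|x|^2=\sum_k\lambda_k\,|x_k-x|^2 .
\end{equation}
If $(x,z)$ enables a loop, the left side is zero, so $x=x_k$ for some $k$, and $(x,z)=\hat x_k$.
No rule applies to $x_N$, so $k<N$ and the loop leads to $\hat x_{k+1}\in P$.
Thus $P$ (or $P\cap\ZZ^4$ if $\KK=\ZZ$), with the empty set at the bad state, is a separating invariant.

\medskip
A decision procedure would therefore contradict Lemma~\ref{lem:insep}.
\end{proof}

This proves Theorem~1 of \cite{M19}, together with its bounded and integer variants and its restriction to two control states.

\begin{remark}
The reduction in \cite{M19} has two features that the theorem does not ask for: its systems are all safe, and a polyhedral separating invariant exists exactly when the machine halts.
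They can be recovered by restoring step~ii), here in the manner of \cite[Lemma~2]{M26}.
Replace the bad guard by $z<|x|^2$, which the run never satisfies.
If the machine visits finitely many configurations, the hull of their lifts is a separating invariant by \eqref{eq:var}.
Otherwise $x$ is unbounded on any polyhedron containing the lifts.
Such a polyhedron contains $\hat x_0+t(v,h)$ for all $t\in\NN$ and some integer vector $(v,h)$ with $v\ne0$, and these points satisfy $z<|x|^2$ for large $t$.
Finally, visiting finitely many configurations is the same as halting if the simulated Turing machine counts its own steps.
\end{remark}

\section{Reduction to linear guards}
\label{sec:linear}

For polyhedra and polytopes, the next theorem is due to Monniaux \cite{M26}.
So are the rewinding loop and the enlargement of $P$ by a multiple of a slack function.
We apply these to the system above, and again have nothing to prove about infinite runs.

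\begin{theorem}
\label{thm:linear}
Let $\calD$ be a class of subsets of $\KK^7$ that contains the polytopes.
The existence of a separating invariant in $\calD$ is undecidable for deterministic systems with one control state besides the bad one, affine assignments, and conjunctions of non-strict linear constraints as guards.
\end{theorem}

\begin{proof}
To the variables $p=(x,z)$ we add $r=(u,w)\in\KK^2\times\KK$, initially zero.
Lifts and the maps $L_v$ are defined for vectors of length two by the same formulas as before.
For a rule $R=(G,v)$ that goes to label $j$, define the affine map
\[
F_R(p)=\bigl(p',\,(a',b',z'-j^2)\bigr),\qquad\text{where } p'=(q',a',b',z')=L_v(p).
\]
The transitions, whose guards are pairwise disjoint, are:
\begin{itemize}
\item for each rule $R=(G,v)$: if $r=0\land G(x)$, then $(p,r):=F_R(p)$;
\item if $u_1\ge1$, then $r:=L_{(-1,0)}(r)$;
\item if $u_1=0\land u_2\ge1$, then $r:=L_{(0,-1)}(r)$;
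\item if $r=0\land q=0$, go to the bad state.
\end{itemize}

\paragraph{If the machine rejects, there is no separating invariant}
Along the run, each rule sets $r$ to the lift of the new pair of counters, and the two rewinding transitions bring $r$ back to $0$.
The system thus follows the machine and reaches the bad state.

\paragraph{If the machine accepts, a polytope is a separating invariant}
Describe the polytope $P$ of Theorem~\ref{thm:main} by affine inequalities $\ell_1\le0,\dots,\ell_h\le0$.
The function $\delta=\max(0,\ell_1,\dots,\ell_h)$ vanishes exactly on $P$.
Define the slack
\[
\sigma(u,w)=\min_{m\in\ZZ^2}\bigl(w-2\,m\cdot u+|m|^2\bigr)
=\bigl(w-|u|^2\bigr)+\min_{m\in\ZZ^2}|u-m|^2 .
\]
The second form shows that $\sigma(0)=0$ and that rewinding preserves $\sigma$.

For a rule $R=(G,v)$, let $P_R$ be the polytope of points of $P$ that satisfy $G$.
Take $p=(x,z)\in P_R$ and $(p',r')=F_R(p)$.
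As $q'=j$, we have
\[
\sigma(r')\ \ge\ z'-q'^2-a'^2-b'^2\ =\ z-|x|^2\ \ge\ 0
\]
by \eqref{eq:var}.
If $\sigma(r')=0$, then $z=|x|^2$, so $p'\in P$ by the proof of Theorem~\ref{thm:main}, and $\delta(p')=0$.
Hence, for large enough positive integers $C$ and $H$, the set
\[
J=\{(p,u,w)\mid \delta(p)\le C\,\sigma(u,w),\ u\in[-H,H]^2,\ w\le H\}
\]
contains the finitely many points $F_R(p)$ with $R$ a rule and $p$ a vertex of $P_R$.

For $u\in[-H,H]^2$ the minimum defining $\sigma$ is attained at some $m\in\{-H,\dots,H\}^2$, so $J$ is a polyhedron.
On $J$ we have $0\le\delta(p)\le Cw\le CH$, and the polyhedron $\{\delta\le CH\}$ has the same recession cone as $P$, so $J$ is bounded.

The slice $r=0$ of $J$ is $P\times\{0\}$.
It contains the initial vector and does not enable the bad transition.
The points of $J$ that enable a rule $R$ are sent into $F_R(P_R)$, which lies in $J$ by convexity.
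Rewinding preserves $p$ and $\sigma$, keeps $u$ in $[-H,H]^2$, and decreases $w$.
Thus $J$ (or $J\cap\ZZ^7$) is a separating invariant, and Lemma~\ref{lem:insep} concludes.
\end{proof}

\section{Perspectives}

The proofs of the two theorems never examine an arbitrary member of $\calD$: they either exhibit a polytope or exhibit a run to the bad state.
They therefore cover polyhedra with strict inequalities, finite unions of polyhedra, semialgebraic sets and arbitrary convex sets.
For the systems considered here, no enlargement of the domain of polyhedra can restore decidability.

The method does use guards, and it needs polytopes with arbitrarily many vertices.
It says nothing about unguarded affine programs, or about domains with a bounded number of constraints.
We do not claim that four and seven variables are the least possible.

\end{document}
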